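# Exact Voronoi Cells from Nearest-Neighbor Oracles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many calls to a nearest-neighbor oracle are needed to learn the Voronoi cell of one object in a hidden planar set? We settle this question, up to a constant factor, for deterministic algorithms and oracles that report exact locations. Suppose the cell, clipped to a known box, has $s$ sides and aspect ratio $\kappa$ about its object. We compute it exactly with $O(s+\log\kappa)$ calls to an oracle that returns the two nearest objects. If only the nearest object is returned, $O(\log\log(L/r))$ further calls suffice, where $L$ is the diameter of the box and $r$ is the distance from the object to the boundary of its cell. Earlier guarantees either charge at least a logarithm of the precision for every side or grow linearly with the size of the hidden set. We prove matching worst-case lower bounds for deterministic algorithms, even when only the exact area is required.

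**Keywords.** Voronoi cell, Nearest-neighbors, Query complexity, Size estimation

## 1. INTRODUCTION

A health agency wants to count the pharmacies listed by a maps service. A retailer wants the total floor space of a rival's outlets. Neither has the underlying database. Each can only submit a location to a rate-limited interface and read off the closest objects.

Dalvi, Kumar, Machanavajjhala, and Rastogi [7] showed how to estimate such aggregates. The object nearest to a random location is drawn with probability proportional to the area of its Voronoi cell, so dividing by that area removes the bias. Almost all the oracle calls go into finding the area. Their main theorem [7, Theorem 13] states that their algorithm EDGECHASE approximates the area of an $s$-sided cell to relative error $\epsilon$ with $O(s\log^2(L/\epsilon))$ calls, where $L$ is the diameter of the bounding box.

Must each side cost a binary search? A side is determined exactly by one neighboring object, and the oracle reports objects exactly. The difficulty is that a query outside the cell may return an object that contributes no side at all. Arbitrarily many such objects can lie close to the empty circle of a single vertex. We show that this difficulty costs only a constant number of calls per side, plus one additive logarithm.

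### 1.1 Main contributions

Let $r$ and $R$ be the smallest and largest distances from the object to the boundary of its cell, and let $\kappa=R/r$. We assume exact locations and exact real arithmetic, and we count only oracle calls. We do not assume general position.

Our main contribution is a deterministic algorithm that computes the cell exactly, without knowing $s$, $r$, or $\kappa$ in advance (Theorem 11). The table compares it with earlier bounds. Here $n$ is the number of hidden objects and $k$ is the number returned per call.

| Method | Output | Oracle calls |
|---|---|---|
| EDGECHASE [7] | area to relative error $\epsilon$ | $O(s\log^2(L/\epsilon))$ |
| Binary search [11] | sides to error $\epsilon$ | $O(\log(L/\epsilon))$ per side |
| Vertex testing [11] | exact cell | $O(n)$ |
| This paper, $k\ge2$ | exact cell | $O(s+\log\kappa)$ |
| This paper, $k=1$ | exact cell | $O(s+\log\kappa+\log\log(L/r))$ |

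For instance, if the objects are at least one unit from each other and from the boundary of the box, then $\kappa\le L/r\le2L$, and both of our bounds are $O(s+\log L)$. For $k\ge2$, a cell of bounded aspect ratio costs $O(s)$ calls, however short its sides are.

We also show that both bounds are optimal in the worst case among deterministic algorithms that output the exact area (Theorem 15). In particular, returning more than two neighbors can save such an algorithm only a constant factor.

### 1.2 Related work

The closest work is that of Liu et al. [11]. They obtain exact cells, and hence unbiased estimates, by querying the vertices of a tentative cell until no new object appears. Their guarantee for this method is $O(n)$. They also give the binary search method in the table, which, unlike ours, works when the interface conceals locations. Dalvi et al. [7, Section 3.3] had already noted that one of their two nested searches can be dropped in general position.

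A second line of work recovers the entire hidden set. Dickerson, Eppstein, and Goodrich [8] do so in the plane with $O(n)$ calls. Har-Peled et al. [10] and Black and So [2] treat higher dimensions. These bounds depend on $n$ even if one wants a single cell with few sides.

Cole and Yap [4] and Dobkin, Edelsbrunner, and Yap [9] reconstruct a convex polygon from $O(s)$ probes. Their probes return exact boundary points or supporting lines, which our oracle does not supply. Cornelissen, Apers, and Gribling [5] determine the cost of estimating the volume of a general convex body in fixed dimension from membership queries. That cost is polynomial in $1/\epsilon$, so their methods are relevant when $s$ is large and a coarse estimate suffices.

## 2. CELLS OF HIDDEN OBJECTS

### 2.1 Problem definition

Let $D$ be a finite unknown set of points in the interior of a known rectangle $\mathbb B$ of diameter $L$. Given any point of the plane, the oracle $\Gamma_k$ returns the locations of the $k$ nearest objects, breaking ties arbitrarily. For $d\in D$, let $\mathrm{vor}(d)$ be the set of points of $\mathbb B$ that are at least as close to $d$ as to every other object. The parameters $s,r,R,\kappa$ refer to this polygon. Logarithms are to base 2, and all implied constants are absolute.

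**PROBLEM 1.** *Given $d\in D$ and access to $\Gamma_k$, output the polygon $\mathrm{vor}(d)$ with as few calls as possible.*

### 2.2 Approach

We turn Problem 1 into the problem of learning a convex function of one variable. Put $d$ at the origin. A *site* is either an object other than $d$ or one of the four reflections of $d$ in the sides of $\mathbb B$. A point $x$ lies in $\mathrm{vor}(d)$ exactly when no site is strictly closer to it than $d$. One call to $\Gamma_1$ decides this and, if $x$ is outside, yields a nearest site.

Map each site $o$ to its inverse $p=2o/|o|^2$. Then $\max|p|=1/r$, and

$$|x|^2-|x-o|^2=4\,\frac{\langle p,x\rangle-1}{|p|^2}.\tag{1}$$

Identify $p=(\alpha,\beta)$ with the *line* $\ell(u)=\alpha u+\beta$, and write $\|\ell\|=|p|$. Let $\varphi$ be the maximum of these lines on $[-2,2]$. For $y>0$, the point $x=(u,1)/y$ lies in $\mathrm{vor}(d)$ if and only if $y\ge\varphi(u)$. By (1), one oracle call at $x$ implements the following operation.

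**DEFINITION 2 (QUERY).** *QUERY$(u,y)$ answers "inside" if $y\ge\varphi(u)$. Otherwise it returns a line maximizing $(\ell(u)-y)/\|\ell\|^2$.*

The function $\varphi$ is convex and $(1/r)$-Lipschitz, and it takes values in $[1/R,\sqrt5/r]$. It has at most $s$ pieces and at most $s$ breakpoints. Its restriction to $[-1,1]$ determines the cell within a right-angled sector. It therefore suffices to learn $\varphi$ on $[-1,1]$, and to repeat this for the other three quarter turns of the axes.

We first fix the scale.

**LEMMA 3.** *A number $\hat r$ with $\hat r\le r\le4\hat r$ can be found with one call if $k\ge2$, and with $O(\log\log(L/r))$ calls if $k=1$.*

PROOF. If $k\ge2$, a call at $d$ determines the nearest site, which is at distance $2r$.

If $k=1$, call $t$ *good* if the four points $(\pm t,0),(0,\pm t)$ lie in the cell. This property is monotone in $t$. A good $t$ satisfies $r\ge t/\sqrt2$, and any other $t$ satisfies $r<t$. Doubling and bisection on $i$ find the least $i\ge1$ for which $t=L2^{-i}$ is good. Take $\hat r=t/2$. □

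**LEMMA 4.** *Given $\hat r$, a number $y$ with $y/2<\min\varphi\le2y$ can be found with $O(1+\log\kappa)$ calls.*

PROOF. Start with $y=3/\hat r$ and $U=[-2,2]$. We maintain $\min\varphi\le2y$ and $U\supseteq\{\varphi\le y\}$. While $|U|\ge\hat ry/2$, query the midpoint of $U$ at height $y$. If the answer is "inside", halve $y$. Otherwise the returned line exceeds $y$ on one half of $U$, and we discard that half.

Since $y\ge1/(2R)$ throughout, each kind of step occurs $O(1+\log\kappa)$ times. If $\min\varphi\le y/2$ held at the end, the Lipschitz bound would place an interval of length $\hat ry/2\le3/2$ inside $\{\varphi\le y\}$. This contradicts the stopping rule. □

Multiply all lines and heights by $2/y$. This preserves the form of QUERY and gives $1<\min\varphi\le4$. From now on we call QUERY only at heights at least 1, since comparing $\varphi(u)$ with a smaller number needs no call. Lines that are at most 1 throughout $[-2,2]$ are then irrelevant, and we discard them.

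Define the *size* of a line as $\omega(\ell)=1+|\alpha|$. Each remaining line satisfies $\sqrt5\|\ell\|>1$ and $1-2|\alpha|<\beta\le4+2|\alpha|$. Hence

$$\omega(\ell)/4\le\|\ell\|\le4\,\omega(\ell).\tag{2}$$

Finally, the known number $M=6/(y\hat r)$ lies in $[2,48\kappa]$. It bounds every size and every value of $\varphi$.

## 3. VORONOI CELL COMPUTATION

### 3.1 Techniques from literature

The use of inversion for Voronoi diagrams goes back to Brown [3]. We certify a tentative vertex by querying it, as in [8, 9, 11]. Our procedure CHASE is a Newton–Dinkelbach iteration with a look-ahead step, in the spirit of Dadush et al. [6]. Our procedure GALLOP runs the doubling search of Bentley and Yao [1] from both ends of a range and, as is standard, charges the cost to the smaller part.

These tools do not by themselves say how often a returned line fails to be a side. To control this, we show that a query close to a side returns that very side unless a vertex is nearby. We then make the searches for different sides share their cost.

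### 3.2 Primitives

A line is *active* at $u$ if it equals $\varphi$ there. A *side* is a line that is active on an open interval, and any point of that interval is a *contact* of the side.

**DEFINITION 5 (WINDOW).** *A window $(J,\Lambda)$ consists of an open interval $J\subseteq[-2,2]$ and a number $\Lambda$, such that every line active in $J$ has size at most $\Lambda$, and $\varphi$ is known at some point of $J$ to within $\Lambda|J|$. The window is* tight *if every line active in $J$ also has size at least $\Lambda/16$.*

On a window, $\varphi$ is $\Lambda$-Lipschitz. For any constant $c>0$, bisection therefore finds $\varphi$ at any chosen point of $J$ to within $c\Lambda|J|$ using $O(1)$ calls. In particular, it costs $O(1)$ calls to shrink $J$ by a constant factor, or to lower $\Lambda$ by a constant factor when the lower value is a valid size bound. We use this without further comment.

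**LEMMA 6.** *There is a procedure TIGHTEN that turns a window $(J,\Lambda)$ into a tight window $(J',\Lambda')$, with $J'\subseteq J$ and $1\le\Lambda'\le\Lambda$, using $O(1+\log(\Lambda/\Lambda'))$ calls.*

PROOF. If $\Lambda\le16$, the window is already tight. Otherwise cut $J$ into five equal parts $J_1,\dots,J_5$. Compute estimates $m_2,m_4$ of the secant slopes of $\varphi$ over $J_2,J_4$, each to within $\Lambda/16$. Convexity gives three cases.

- If $m_4\ge\Lambda/8$, lines active in $J_5$ have slope at least $\Lambda/16$, so $(J_5,\Lambda)$ is tight.
- If $m_2\le-\Lambda/8$, then $(J_1,\Lambda)$ is tight in the same way.
- Otherwise, lines active in $J_3$ have size at most $1+3\Lambda/16\le\Lambda/4$, and we repeat with $(J_3,\Lambda/4)$. □

The next lemma turns approximate knowledge into exact knowledge. It relies on the particular denominator in QUERY.

**LEMMA 7.** *Suppose $\varphi$ equals a line $e$ on $(u-\rho,u+\rho)\subseteq[-2,2]$, where $0<\rho\le1$. If $y\ge1$ and $0<\varphi(u)-y<\rho\,\omega(e)/32$, then QUERY$(u,y)$ returns $e$.*

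PROOF. Let $\eta=e(u)-y$. By (2), $\eta<\rho\|e\|/8$. Take another line $\ell$, let $\gamma=e(u)-\ell(u)$, and let $\theta$ be the absolute difference of the two slopes. Since $\ell\le e$ on the interval, we have $\gamma\ge\rho\theta$ and $\gamma>0$. The intercepts differ by at most $\gamma+2\theta$, so $\|e-\ell\|\le\gamma+3\theta\le4\gamma/\rho$. Therefore

$$\|\ell\|^2\ge\|e\|^2-2\|e\|\,\|e-\ell\|\ge\|e\|^2\Big(1-\frac{8\gamma}{\rho\|e\|}\Big)>\|e\|^2\Big(1-\frac\gamma\eta\Big).$$

This rearranges to $(\eta-\gamma)/\|\ell\|^2<\eta/\|e\|^2$. □

**LEMMA 8.** *There is a procedure FINDSIDE that, given a tight window on $J$, returns a side together with a contact in $J$. Any sequence of $m$ invocations uses $O(m+s)$ calls in total.*

PROOF. We *probe* a tight window $((u-\rho,u+\rho),\Lambda)$ with $\rho\le1$ as follows. Find $y\ge1$ with $0<\varphi(u)-y<\rho\Lambda/512$, and let $e$ be the line returned by QUERY$(u,y)$. The probe *succeeds* if $\varphi\le e$ at both $u-\rho$ and $u+\rho$. In that case $\varphi=e$ between these points, by convexity. A probe takes $O(1)$ calls. By Lemma 7, it can fail only if the open interval contains a breakpoint.

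Across all invocations we keep a family $\mathcal F$, initially empty, of disjoint tight windows that each contain a breakpoint. Given $J$, choose a tight window $W\subseteq J$ as follows.

- If some member of $\mathcal F$ lies in $J$, let $W$ be that member.
- Otherwise, every member that meets $J$ contains an endpoint of $J$. Let $W$ be a subinterval of length at least $|J|/2$ that meets at most one member.

Probe both halves of $W$, and return if either probe succeeds. If both fail, remove the member of $\mathcal F$ that meets $W$, if there is one. Then insert both halves into $\mathcal F$ and choose $W$ again.

Each unsuccessful attempt costs $O(1)$ calls and increases $|\mathcal F|$. Since $|\mathcal F|\le s$ always holds, there are at most $s$ such attempts in total. □

### 3.3 Our algorithm

We maintain a set $K$ of known sides, each with a contact. Ordering them by slope also orders their contacts. The interval between two consecutive contacts is a *gap*. Each round either certifies that a gap hides no further side or finds a new side in it.

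**Algorithm 1** EXACTCELL (one sector, after the scaling of Section 2.2)

```
Input: access to QUERY, and the bound M
Output: φ on [-1,1]
1: K ← the sides FINDSIDE(TIGHTEN(J, M)) for J = (-2,-1) and J = (1,2)
2: if the two sides coincide, return that line
3: while some gap is not marked finished do
4:     run CHASE on the gap
5:     if CHASE finds no line, mark the gap finished
6:     else add FINDSIDE(TIGHTEN(GALLOP(gap))) to K
7: end while
8: return the maximum of the lines in K
```

**Notation for a gap.** Let the two sides of the gap be $a$ and $b$, with sizes $\omega_a\le\omega_b$. By symmetry, assume that $a$ is on the right. Use the coordinate $\sigma=u-u_0$, where $a$ and $b$ cross at $u_0$, and let $\sigma_a>0$ be the contact of $a$. Write $b-a=-t_b\sigma$, so that $0<t_b\le2\omega_b$.

A line is *live* in the gap if it exceeds $\max(a,b)$ somewhere in the gap. Every line is at most $\varphi$ at the two contacts, so a live line has the form

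$$\ell-a=\delta-t\sigma,\qquad 0<t<t_b,\qquad 0<\delta\le t\sigma_a.$$

In particular, it is not in $K$, and its size is at most $\omega_b$. For a live line of size $\omega$, define

$$\tau=t+\omega_a,\qquad z=\delta/\tau,\qquad G=\tau/\|\ell\|^2.$$

Then $0<z<\sigma_a$. The triangle inequality and (2) give

$$\max(\omega,\omega_a)\le\tau\le3\max(\omega,\omega_a),\qquad G=\Theta\big(\max(1/\omega,\ \omega_a/\omega^2)\big).\tag{3}$$

Let $a^+=a+\omega_a\sigma$. This tilted copy of $a$ has positive slope, and $\ell-a^+=\tau(z-\sigma)$.

**Locating the scale.** CHASE starts at the least $\sigma_1\ge0$ with $a^+(\sigma_1)\ge1$. Note that $\sigma_1<\sigma_a$. In step $i$, it queries position $\sigma_i$ at height $a^+(\sigma_i)$. A returned line $\ell_i$ is live and has $z_i>\sigma_i$, and we then set $\sigma_{i+1}=2z_i$. CHASE stops when the answer is "inside" or when $\sigma_{i+1}\ge\sigma_a$.

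If the first answer is "inside", then $a^+(\sigma_1)>1$, so $\sigma_1=0$. No line is live, and $\varphi=\max(a,b)$ on the gap.

Otherwise, let $\ell_1,\dots,\ell_\nu$ be the lines found, and put $Z=z_\nu$. Under either stopping rule, every live line has $z\le2Z$. Also, since $\ell_i$ maximizes $G\cdot(z-\sigma_i)$, every live line with $z\ge z_i$ satisfies

$$\frac{G_i}{G}\ge\frac{z-\sigma_i}{z_i-\sigma_i}\ge\frac z{z_i}.\tag{4}$$

In particular, $z_{i+1}>2z_i$ implies $G_{i+1}<G_i/2$.

The new side $e$ will have its contact in $(Z/4,Z/2)$. On that interval, $\varphi-a\ge\ell_\nu-a\ge\tau_\nu Z/2$. Hence every line active there is live, and

$$\delta_e\ge\tau_\nu Z/2,\qquad \delta_e/t_e>Z/4.\tag{5}$$

**Locating a window.** Let $h=\lceil\log(\omega_b/\omega_a)\rceil$ and $\xi_0=Z/4$. For $0\le j\le h$, define

$$N_j=1+\min(j,h-j),\qquad H_j=6Z\omega_b2^{-j},\qquad \xi_{j+1}=\xi_j+\frac Z{16N_j^2}.$$

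Since $\sum_jN_j^{-2}<4$, we have $\xi_{h+1}<Z/2$. The function $I=\varphi-a$ is nonnegative and nonincreasing on $[0,\sigma_a]$. Call an index $j\le h$ *low* if $I(\xi_j)\le H_j$, and *high* otherwise. At most one call decides which. Index $0$ is low, because every live line has $\delta=\tau z\le6Z\omega_b$. Declare $h+1$ to be high.

GALLOP finds a low index $j$ such that $j+1$ is high. It keeps a bracket with a low left end and a high right end, initially $[0,h+1]$. For $w=1,2,4,\dots$, it tests $w$ and then $h+1-w$, each only if it lies strictly inside the current bracket, and updates the bracket. Once the bracket lies in $[0,w]$ or in $[h+1-w,h+1]$, it finishes by bisection.

If the doubling continues past $w$, the bracket lies in $[w,h+1-w]$. The last $w$ is therefore at most $2N_j$, and the search takes $O(1+\log N_j)$ calls. It does not require the low indices to be contiguous.

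GALLOP returns the right half $J$ of $(\xi_j,\xi_{j+1})$, together with

$$\Lambda=2H_j/|J|=384\,N_j^2\,\omega_b2^{-j}.\tag{6}$$

We check that this is a window. A line active at $\sigma\in J$ satisfies

$$t|J|\le t(\sigma-\xi_j)\le\delta-t\xi_j\le I(\xi_j)\le H_j.$$

Also $H_j>3Z\omega_a>\omega_a|J|$. So the size of the line is at most $\tau=t+\omega_a\le\Lambda$. Finally, $0\le I\le H_j$ on $J$, so $\varphi$ is known there to within $\Lambda|J|$.

**Analysis.** Each round finds a new side or finishes a gap, so there are at most $2s$ rounds. A single round can be expensive, and the next two lemmas bound the total cost.

**LEMMA 9.** *All runs of CHASE together use $O(s+\log M)$ calls.*

PROOF. Define the *class* of a line as $\lfloor\operatorname{sign}(\alpha)\log\omega\rfloor$, with the slope $\alpha$ measured in the original coordinate $u$. There are $O(\log M)$ classes, and they are ordered by slope. Sizes within a class differ by a factor of at most 2. If the classes of two lines differ by at least 2, then

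$$|\alpha-\alpha'|\ge\max(\omega,\omega')/4.\tag{7}$$

Indeed, if the slopes have the same sign, one size is more than twice the other. If not, then $\omega\omega'>2$, so the larger size exceeds $\sqrt2$, while $|\alpha-\alpha'|\ge\max(\omega,\omega')-1$.

A class is *dead* if none of its lines is live in any gap. Dead classes stay dead. We show that in each round, $\nu$ is at most a constant times one plus the number of classes that die in that round. This proves the lemma.

Take an $\ell_i$ whose class differs by at least 2 from the classes of both $a$ and $b$. Let $\ell$ be any live line of the same class. Its slope lies between those of $a$ and $b$, so it is live in this gap.

By (3), $G=\Theta(G_i)$, and so (4) gives $z=O(z_i)=O(2^{i-\nu}Z)$. Since $G_\nu\le G_i$, (3) also gives $\omega(\ell_i)=O(\omega(\ell_\nu))$, and hence $\tau=O(\tau_\nu)$. From (7) and (3),

$$t\ge\tau/12,\qquad t_b-t\ge\omega_b/4\ge t_b/8.$$

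Thus $\delta/t=O(2^{i-\nu}Z)$ and $\delta=O(2^{i-\nu}\tau_\nu Z)$. By (5), if $\nu-i$ exceeds an absolute constant $C$, then

$$\delta/t\le\delta_e/t_e\qquad\text{and}\qquad\delta\le\delta_e/8.$$

Now compare $\ell$ with a convex combination of known sides that has the same slope.

- If $t\le t_e$, the first inequality gives $\ell\le\theta e+(1-\theta)a$ for $\theta=t/t_e$.
- If $t>t_e$, the second gives $\ell\le\theta e+(1-\theta)b$ for $\theta=(t_b-t)/(t_b-t_e)\in[1/8,1]$.

In both cases $\ell$ is no longer live once $e$ joins $K$. So the class of $\ell_i$ dies in this round.

This argument excludes only the last $C+1$ indices and at most six classes. Each class contains $O(1)$ of the lines $\ell_i$, because $G$ varies by a bounded factor within a class and $G_{i+1}<G_i/2$. The claim follows. □

**LEMMA 10.** *All runs of GALLOP and TIGHTEN in Step 6 together use $O(s+\log M)$ calls.*

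PROOF. Consider a round that selects index $j$ and finds the side $e$, of size $\omega_e$. Write $N=N_j$ and $\hat\omega=\max(\omega_e,\omega_a)$. We claim that

$$\omega_b2^{-j-1}\le\hat\omega\le\Lambda.\tag{8}$$

The upper bound holds because $\hat\omega\le\tau_e\le\Lambda$. If $j=h$, the lower bound follows from the definition of $h$. If $j<h$, then $j+1$ is high and the contact of $e$ lies to the left of $\xi_{j+1}$. Hence $H_{j+1}<\delta_e=\tau_ez_e\le6Z\hat\omega$, which is the lower bound.

Put $\mu=\log(\omega_b/\hat\omega)$ and $\mu'=\log(\hat\omega/\omega_a)$. Both are nonnegative, and $\mu+\mu'\ge h-1$. By (6) and (8),

$$\mu\ge j-\log(384N^2),\qquad \mu'\ge h-j-2.$$

Since $j$ and $h-j$ are both at least $N-1$, we get $N=O(1+\min(\mu,\mu'))$.

TIGHTEN ends with $\Lambda'\ge\omega_e$, so $\Lambda/\Lambda'\le768N^2\hat\omega/\omega_e$. The two procedures therefore use

$$O\big(1+\log(1+\min(\mu,\mu'))+\log(\hat\omega/\omega_e)\big)\tag{9}$$

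calls in this round.

The last term of (9) is positive only if $\omega_e<\omega_a$. The slopes of $a$ and $b$ then have opposite signs, so $a$ has the smallest size in $K$. Adding $e$ divides this minimum by $\hat\omega/\omega_e$. These terms thus sum to at most $\log M$.

For the middle term, let $\Phi$ be the sum of $\log(1+|\log(\omega/\omega')|)$ over the sizes $\omega,\omega'$ of consecutive sides in $K$. Along $K$ the sizes first decrease and then increase, so $0\le\Phi\le4\log M$. If $\omega_e\ge\omega_a$, adding $e$ increases $\Phi$ by

$$\log\frac{(1+\mu)(1+\mu')}{1+\mu+\mu'}\ge\log(1+\min(\mu,\mu'))-1.$$

If $\omega_e<\omega_a$, then $\mu'=0$ and $\Phi$ does not decrease. The middle terms therefore sum to at most $s+4\log M$. □

**THEOREM 11.** *A deterministic algorithm computes $\mathrm{vor}(d)$ exactly with $O(s+\log\kappa)$ calls to $\Gamma_k$ for any $k\ge2$, and with $O(s+\log\kappa+\log\log(L/r))$ calls to $\Gamma_1$.*

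PROOF. Apply Lemma 3 once. Then apply Lemma 4 and EXACTCELL in each of the four sectors. The two intervals in Step 1 are windows with $\Lambda=M$, and tightening them costs $O(\log M)$ calls.

If the two initial sides coincide, $\varphi$ equals that line between their contacts, by convexity. Otherwise, once every gap is finished, $\varphi$ equals the maximum of $K$ between these contacts. In both cases this range contains $[-1,1]$. Lemmas 8, 9, and 10 bound the remaining calls by $O(s+\log M)$, and $M\le48\kappa$. □

## 4. LOWER BOUNDS

We now show that each term in Theorem 11 is needed. Throughout this section, algorithms are deterministic, $d$ is the origin, and $\mathbb B=[-3,3]^2$.

**LEMMA 12.** *Let $k\ge1$ and $m\ge3$. Computing the exact area on all instances with $s\le m+1$ and $\kappa\le2$ requires at least $m$ calls to $\Gamma_k$ in the worst case.*

PROOF. Let $v_1,\dots,v_m$ be equally spaced on the unit circle. The chords between consecutive points cut off $m$ circular segments. Put $k$ objects in the interior of each segment, on its axis of symmetry, with the innermost at a common distance $\rho\in(\cos(\pi/m),1)$ from $d$.

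The cell is a regular $m$-gon. Its vertices lie in the directions $v_i$, at distance $\rho/(2\cos(\pi/m))>1/2$. Adding any $v_i$ as an object therefore reduces the area, while keeping $s\le m+1$ and $\kappa\le2$.

For a call on the original instance, consider the closed disk about the query point whose radius is the distance to the $k$th nearest object. Its interior holds fewer than $k$ objects. If the disk contained two of the $v_i$, it would contain an arc joining them, and hence a whole segment with its $k$ objects. So it contains at most one $v_i$. After fewer than $m$ calls, some $v_i$ lies in none of these disks and can be added without changing any answer. □

**LEMMA 13.** *Let $k,q\ge1$. For every algorithm that makes $q$ calls to $\Gamma_k$, there are two instances with $s=4$ and $\kappa\le2^{O(q)}$ that give the same answers but have different areas.*

PROOF. We specify objects by their inverses $p$. By (1), a call at $x=(x_1,x_2)$ returns the $k$ objects of highest *score* $(\langle p,x\rangle-1)/|p|^2$, where $d$ has score 0.

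Let $m=3q+1$ and $T=10\cdot20^q16^m$. Place an object at $(0,-1)$. Place $k$ *guards* on each of the segments $[T,2T]\times\{0\}$ and $[-2T,-T]\times\{0\}$, including the points $(\pm2T,0)$. For every call, the $k$ guards on one of the two segments have score at least $-1/T^2$.

For $1\le j\le m$, *slot* $j$ is the segment $\{16^j\}\times[1,2]$. The adversary keeps a set of *free* slots, initially all of them, and an interval $Y$, initially $[1,2]$. After $i$ calls, $Y$ has length $H=20^{-i}$, and two invariants hold:

- For each free $j$ and each $y\in Y$, the point $(16^j,y)$ scores strictly below the $k$th answer to every past call.
- Every object placed in a slot has height at most $\min Y$.

Given a call at $x$, let $f(y)=x_2y-1$. Let $Y'$ be the first or last tenth of $Y$, whichever is farther from the root of $f$ (either one if $x_2=0$). The root is at distance at least $0.4H$ from $Y'$. So on $Y'$ the function $f$ has constant sign and $F\le|f|\le5F/4$, where $F=\min_{Y'}|f|$. Considering $|x_2|\ge1/4$ and $|x_2|<1/4$ separately shows that $F\ge H/10$.

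Say that slot $j$ has *type 1* if $16^j|x_1|\le F/2$, and put $A_j=F\,256^{-j}$. Say that it has *type 2* if $16^j|x_1|\ge5F/2$, and put $A_j=|x_1|16^{-j}$. At most one slot has no type. For $y\in Y'$, the score of $(16^j,y)$ is

$$\frac{16^jx_1+f(y)}{256^j+y^2}.$$

Within each type this score has constant sign, and its absolute value lies in $[A_j/4,2A_j]$.

For each type that has a free slot, the adversary puts $k$ objects in the first such slot, at distinct heights in the lower half of $Y'$. By the first invariant, past answers remain valid. These slots and the untyped slot cease to be free. The adversary replaces $Y$ by the upper half of $Y'$ and answers according to the objects placed so far.

Consider a slot that is still free. If its scores are positive, they are below those of the $k$ new objects of its type, because $A_j$ falls by a factor of at least 16 per slot. If they are negative, they are at most $-F\,256^{-m}/4<-1/T^2$, and so below those of $k$ guards. Both invariants are preserved.

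After $q$ calls, some slot $j$ is free. Write $Y=[y_0,y_0+H]$. Add one object $(16^j,y^*)$, with $y^*=y_0+H/2$ or $y^*=y_0+H$. Both choices agree with all answers. We claim that the cell is the trapezoid

$$|x_1|\le\frac1{2T},\qquad x_2\ge-1,\qquad 16^jx_1+y^*x_2\le1.$$

On this trapezoid, $16^m|x_1|\le H/20$. For any other slot object $p$, we have $\langle p,x\rangle\le H/20+1/2<1$ when $x_2\le1/4$, and $\langle p,x\rangle\le1+H/20-H/8<1$ otherwise. The trapezoid and all the objects, in the original plane, lie within distance 2 of $d$, so they are inside $\mathbb B$. This proves the claim.

The area is $(1+1/y^*)/T$, which differs for the two choices. Finally, $r=1/(2T)$ and $R\le2$, so $\kappa\le4T=2^{O(q)}$. □

**LEMMA 14.** *For every algorithm that makes $q$ calls to $\Gamma_1$, there are two instances with square cells centered at $d$ and $L/r\le2^{O(2^q)}$ that give the same answers but have different areas.*

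PROOF. Start with $\lambda=2^{-2^{q+2}}$ and $\lambda'=1$. On a call at $x$, let $g=\sqrt{\lambda\lambda'}$. If $|x|\le g$, answer $d$ and set $\lambda=g$. Otherwise, take the point nearest to $x$ in the closed disk of radius 2 about $d$, make it an object, return it, and set $\lambda'=g$. All objects will lie in this disk, so answers of the second kind remain valid.

After $q$ calls, $\lambda'=16\lambda$. Add the objects $(\pm2c,0)$ and $(0,\pm2c)$, with $c=2\lambda$ or $c=4\lambda$. The objects placed earlier are at distance at least $16\lambda$ from $d$, so the cell is $[-c,c]^2$. Its interior contains every query point that was answered with $d$. □

**THEOREM 15.** *Let $k\ge1$, $s_0\ge4$, and $\kappa_0\ge2$. A deterministic algorithm that outputs the exact area whenever $s\le s_0$ and $\kappa\le\kappa_0$ makes $\Omega(s_0+\log\kappa_0)$ calls to $\Gamma_k$ on some such instance. If $k=1$ and $\Delta\ge17\kappa_0$, it makes $\Omega(s_0+\log\kappa_0+\log\log\Delta)$ calls on some such instance with $L/r\le\Delta$.*

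PROOF. Take the largest of the applicable bounds from Lemmas 12–14. In Lemma 12 use $m=s_0-1$. Those instances have $L/r<34\le\Delta$. In Lemma 13 use the largest $q$ with $4T\le\kappa_0$. Those instances have $L/r<17T\le\Delta$. In Lemma 14 use the largest $q$ that guarantees $L/r\le\Delta$. If one of the last two choices admits no $q\ge1$, the corresponding term is bounded and is absorbed by $s_0$. □

## 5. EXTENSIONS

**Aggregates.** To estimate $\sum_{d\in D}f(d)$, draw a point from a known positive density $\pi$ on $\mathbb B$, find its nearest object $d$, and output $f(d)/\pi(\mathrm{vor}(d))$. This is the weighted estimator of [7]. The object $d$ is drawn with probability $\pi(\mathrm{vor}(d))$, so the estimator is unbiased when the cell is exact, as in [11]. For $k\ge2$, Theorem 11 produces each such sample with $O(s+\log\kappa)$ calls, where $s$ and $\kappa$ are those of the sampled cell.

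**Approximate areas.** The two areas in Lemma 13 differ by a factor of at least $1+20^{-q}/16$. Hence, for large $\kappa_0$ and small $\epsilon$, deterministic approximation to relative error $\epsilon$ needs $\Omega(\min(\log\kappa_0,\log(1/\epsilon)))$ calls on four-sided cells with $\kappa\le\kappa_0$. This holds for every $k$.

## 6. CONCLUSIONS

With an oracle that reports the exact locations of at least two neighbors, the deterministic worst-case cost of computing one planar Voronoi cell exactly is $\Theta(s+\log\kappa)$. The upper bound rests on three charging arguments. Failed probes are charged to vertices, long Newton iterations to classes of slopes that never matter again, and window searches to the variation in size among the known sides.

We have not optimized the constants or run experiments, so we make no claim about speed on particular datasets. It remains open whether randomization can reduce the $\log\kappa$ term, and what the optimal cost is when only a coarse approximation is required.
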